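# Minimax estimation of fiber connectivity in high order tensor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main purpose of tracing fibers in diffusion MRI is to measure how strongly two regions are connected. We study this quantity in the tensor regression model with uniform random design, in dimension $d\in\{2,3\}$. The bundle crosses a slab, its direction depends smoothly on the tensor, and the regions are described by smooth weights. Under Gaussian noise and a nondegeneracy condition on the weights, we find the minimax exponent for tensor fields of every Hölder smoothness $\beta>1$. There are three regimes. The bounds match up to constants in two of them, and up to a power of $\log n$ in the roughest. The rate $n^{-1/2}$ is attainable if and only if $\beta\ge(d+3)/4$. Above this threshold we obtain an efficient estimator, confidence intervals and the exact minimax constant, which gives an explicit criterion for comparing imaging protocols. In particular, for $C^2$ fields in three dimensions, where a single fiber has rate $n^{-1/3}$, connectivity has rate $n^{-1/2}$.

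*Key words and phrases:* structural connectivity, minimax lower bound, semiparametric efficiency, transport equation, high angular resolution diffusion imaging.

## 1. Introduction

### 1.1. Formulation of the problem and results

Let $d\in\{2,3\}$ and $m=d-1$. We work on the slab $G=[0,1]\times\mathbf T^m$, where $\mathbf T=\mathbf R/\mathbf Z$, and write its points as $x=(t,y)$. The data follow the model of [1], [4]:
$$Y_i=BD(X_i)+\Sigma^{1/2}(X_i)\xi_i,\qquad i=1,\dots,n.\tag{1}$$
The unknown $D(x)$ is a symmetric tensor of even order $M$, identified with the vector of its $J$ distinct entries. The $N\times J$ matrix $B$ is determined by the $N$ gradient directions of the scan.

Fibers are the integral curves of a direction field $v(D(x))$, such as a pseudo-eigenvector of $D(x)$. We consider a bundle that crosses the slab, so that $v_1>0$. Parametrized by $t$, its fibers solve
$$\frac{dy}{dt}=b(t,y),\qquad b=F(D),\qquad F=(v_2,\dots,v_d)/v_1.\tag{2}$$
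Let $\Phi_{s,t}$ be the flow of (2) from level $s$ to level $t$. Given smooth weights $\phi$ on the face $t=1$ and $\psi$ on the face $t=0$, the *connectivity* is
$$\Psi(D)=\int_{\mathbf T^m}\phi(y)\,\psi(\Phi_{1,0}(y))\,dy.\tag{3}$$
If $\phi$ is a density of seeds and $\psi$ is a smooth membership function of a target, then $\Psi$ is the proportion of fibers that reach the target. We study
$$\mathcal R_n(\beta)=\inf_{\widehat\Psi}\sup_{D\in\mathcal D^\beta}\mathbf E|\widehat\Psi-\Psi(D)|$$
over a Hölder class $\mathcal D^\beta$ with $\beta>1$.

Under assumptions (A1)–(A4) of section 2, which include uniform design and Gaussian noise, the minimax exponent is
$$\gamma=\min\Big\{\frac12,\ \frac{4\beta-2}{4\beta+m},\ \frac{\beta(2\beta-1)}{2\beta+m}\Big\}.\tag{4}$$
The first two terms agree at $\beta=(d+3)/4$. The last two agree at $\beta_*=(3+\sqrt{41})/8$ if $d=2$, and at $\beta_*=(1+\sqrt{17})/4\approx1.28$ if $d=3$. In three dimensions the result is as follows.

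| Smoothness | Order of $\mathcal R_n(\beta)$ |
|---|---|
| $\beta\ge3/2$ | $n^{-1/2}$, with exact constant if $\beta>3/2$ |
| $\beta_*\le\beta<3/2$ | $n^{-(2\beta-1)/(2\beta+1)}$ |
| $1<\beta<\beta_*$ | $n^{-\beta(2\beta-1)/(2\beta+2)}$, up to a power of $\log n$ |

### 1.2. Neuroimaging motivation

Structural connectomes are usually formed by tracing many fibers and counting those that join two regions [14]. Smoothed versions of these counts are used in continuous models of connectivity [15]. The statistical theory of tractography has concentrated on individual curves.

Koltchinskii, Sakhanenko and Cai [11] proved a limit theorem for an estimated integral curve and used it to test whether the curve reaches a set. Carmichael and Sakhanenko [4] treated model (1). Banerjee, Sakhanenko and Zhu [1], whose paper is our starting point, give the global minimax rate $n^{-2/(d+3)}$ for curves of $C^2$ tensor fields. They compare protocols through an empirical value of the risk constant and ask for a theory of such constants. Theorem 3 and section 4 provide one when the target is connectivity.

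More recently, Oh and Sakhanenko [16] derived joint limits and contact tests for a fixed finite family of curves. Chang, Hu and Mostajeran [6] attain $n^{-1/2}$ for one curve by placing new observations near it, whereas our design is passive. Genovese et al. [8] aggregate the gradient curves of a density into a path density. We know of no earlier minimax or efficiency result for (3).

Averaging over seeds suggests a parametric rate, but the standard arguments do not give it. The usual bound on the remainder of a one-step estimator is the product of the errors in $b$ and $\nabla b$. This is $n^{-3/7}$ for $d=3$ and $\beta=2$. Elbows in the rates of integral functionals are classical [2], [3], and there is a general theory of bias reduction for smooth functionals [5], [12]. In (3), however, each further derivative with respect to $b$ costs a spatial derivative, and we allow fields with barely more than one.

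Our estimator solves a truncated transport equation driven by the observations, taken in the order in which the fibers meet them. It borrows several ideas. The recursion is a product integral, as in the Aalen–Johansen estimator [9]. The final correction has the doubly robust form used in policy evaluation [10]. Hyperbolic frequency truncations occur in the theory of higher order influence functions [18], and our commutator bounds are Hölder versions of those in [7]. The lower bounds use random signs as in [2] and moment matching as in [13].

Section 2 gives the assumptions and the estimator. Section 3 states the results, and section 4 applies them to protocols. Section 5 contains the proofs, and section 6 discusses their scope.

## 2. Model

### 2.1. Direction field and assumptions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbf T^m)$, $\|\cdot\|_G$ for the norm of $L^2(G)$, and $f_t=f(t,\cdot)$. Positive constants $c,C$ do not depend on $n$, $t$ or $D$.

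**(A1)** The $X_i$ are i.i.d. uniform on $G$. The $\xi_i$ are i.i.d., independent of the design, with mean zero and identity covariance. The known matrix $B$ has rank $J$, and $\Sigma$ is continuous and positive definite.

**(A2)** The map $v$ is a $C^\infty$ map from an open set $\mathcal O\subset\mathbf R^J$ to the unit sphere, with $v_1>0$. For every rotation $O$, $v(O\cdot D)=\pm Ov(D)$ whenever $D$ and the rotated tensor $O\cdot D$ lie in $\mathcal O$.

**(A3)** The weights $\phi,\psi$ and a reference field $D^\circ$ are $C^\infty$. The values of $D^\circ$ lie in an open set $\mathcal O_0$ with compact closure in $\mathcal O$. For a fixed $H>0$,
$$\mathcal D^\beta=\{D:\ \|D-D^\circ\|_{C^\beta(G)}<H,\ D(G)\subset\mathcal O_0\}.$$

The next condition is needed only for lower bounds.

**(A4)** The $\xi_i$ are Gaussian, and some fiber of $D^\circ$ joins a point where $\phi\ne0$ to a point where $\nabla\psi\ne0$.

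Pseudo-eigenvectors are defined by successive best rank-one approximations [4]. They are rotation equivariant, and the implicit function theorem makes them smooth wherever these approximations are unique and nondegenerate. The radius $H$ is arbitrary. Estimators in $\mathcal R_n(\beta)$ may depend on everything except $D$.

### 2.2. Transport structure

For a slope field $b$, put
$$u_t=\psi\circ\Phi_{t,0},\qquad \rho_t=(\phi\circ\Phi_{t,1})\det\nabla\Phi_{t,1}.$$
These functions solve
$$\partial_tu+b\cdot\nabla u=0,\quad u_0=\psi;\qquad \partial_t\rho+\operatorname{div}(b\rho)=0,\quad\rho_1=\phi,$$
the second equation in the weak sense. The functional (3), written $\Psi[b]$ when regarded as a function of $b$, equals $\langle\rho_t,u_t\rangle$ for every $t$. For $b=F(D)$ define
$$w_D=-F'(D)^\top\rho\nabla u,\qquad V^*(D)=\int_Gw_D^\top(B^\top\Sigma^{-1}B)^{-1}w_D.$$

### 2.3. The estimator

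In constructing and analyzing the estimator we replace $\beta$ by $\min(\beta,7/4)$. This does not change $\gamma$, and the class remains bounded in $C^\beta$. We modify $F$ outside a neighborhood of $\overline{\mathcal O_0}$ so that it is smooth and compactly supported on $\mathbf R^J$. We take $n$ large and even, discarding one observation if necessary.

Fix a smooth nonincreasing function $\kappa$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $S_L$ multiply the $k$th Fourier coefficient on $\mathbf T^m$ by $\kappa(|k|/L)$, and put $\Delta_L=S_L-S_{L/2}$. Set
$$n'=\frac n2-n^{2/3},\qquad \ell=\min\Big\{\frac2{4\beta+m},\frac\beta{2\beta+m}\Big\},\qquad \nu_L=\Big(\frac{n'}{L^2}\Big)^{1/m}.$$
Let $\lambda$ be the largest power of two not exceeding $(n')^\ell$, and write $S=S_{\lambda/2}$. Sums over $L$ run over $1,2,4,\dots,\lambda$.

Let $\Pi$ be the orthogonal projection onto the space $\mathcal T$ of real trigonometric polynomials with frequencies $|k|\le\lambda$. For an $\mathbf R^m$-valued function or measure $f$ on $\mathbf T^m$, define an operator on $\mathcal T$ by
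$$A(f)g=\Pi\sum_L(S_{\nu_L}f)\cdot\nabla\Delta_Lg.\tag{5}$$
This approximates $f\cdot\nabla g$, with finer components of $g$ moved by coarser versions of $f$.

*Step 1.* Put $\widetilde D_i=B^-(X_i)Y_i$, where $B^-$ is a continuous left inverse of $B$. The error $\varepsilon_i=\widetilde D_i-D(X_i)$ has conditional mean zero and conditional covariance $\Gamma(X_i)$, where $\Gamma=B^-\Sigma(B^-)^\top$.

*Step 2.* From the first half of the sample, compute the orthogonal series estimator of $D$ on piecewise affine functions with mesh of order $n^{-1/(2\beta+d)}$. Project it in $L^2(G)$ onto a closed $C^\beta$ ball containing $\mathcal D^\beta$. Projection does not increase the error, so the usual bias–variance bound gives
$$\|\widehat D\|_{C^\beta}\le C,\qquad \mathbf E\|\widehat D-D\|_G^2\le Cn^{-2\beta/(2\beta+d)}.\tag{6}$$
Let $\widehat u,\widehat\rho$ correspond to $\widehat b=F(\widehat D)$, and put $r_t=S\widehat\rho_t$.

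*Step 3.* Draw an independent Poisson variable $N'$ with mean $n'$. For the first $N'$ observations of the second half, write $X_i=(t_i,y_i)$ and set
$$Z_i=F'(\widehat D(X_i))\big(\widetilde D_i-\widehat D(X_i)\big),\qquad \mu(dt)=\widehat b_t\,dt+\frac1{n'}\sum_iZ_i\delta_{y_i}\,\delta_{t_i}(dt).$$
Solve in $\mathcal T$ the equation
$$dU_t=-A(\mu(dt))U_{t-},\qquad U_0=S\psi.\tag{7}$$
Thus $\dot U=-A(\widehat b_t)U$ between observations, and at $t_i$ the solution is multiplied by $I-A(Z_i\delta_{y_i})/n'$.

*Step 4.* Put
$$T=\langle r_0,U_0\rangle+\int_0^1\langle\dot r_t,U_t\rangle\,dt-\int_0^1\langle r_t\nabla U_{t-},\mu(dt)\rangle,\tag{8}$$
with $T=0$ if $N'>n/2$. The estimator $\widehat\Psi_n$ is the average of $T$ and its analogue with the two halves exchanged.

## 3. Main results

### 3.1. Theorems

Recall that $d\in\{2,3\}$ and that $\gamma$ is given by (4).

**Theorem 1.** *Assume (A1)–(A4). For all large $n$,*
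$$\mathcal R_n(\beta)\ge\begin{cases}cn^{-\gamma},&\beta\ge\beta_*,\\ cn^{-\gamma}(\log n)^{-(2\beta-1)(\beta+m)/(2\beta+m)},&1<\beta<\beta_*.\end{cases}$$

**Theorem 2.** *Assume (A1)–(A3) and $\beta>1$. Then*
$$\sup_{D\in\mathcal D^\beta}\mathbf E|\widehat\Psi_n-\Psi(D)|\le Cn^{-\gamma}.$$

The two theorems identify the threshold for the parametric rate.

**Corollary 1.** *Under (A1)–(A4) and for $\beta>1$, we have $\mathcal R_n(\beta)=O(n^{-1/2})$ if and only if $\beta\ge(d+3)/4$.*

For inference, put $V(D)=\int_Gw_D^\top\Gamma w_D$, $\widehat w=-F'(\widehat D)^\top\widehat\rho\nabla\widehat u$, and
$$\widehat V=\frac2n\sum_{i>n/2}\big\{\widehat w(X_i)\cdot(\widetilde D_i-\widehat D(X_i))\big\}^2.$$

**Theorem 3.** *Assume (A1)–(A3) and $\beta>(d+3)/4$.*

1. *We have*
$$\sup_{D\in\mathcal D^\beta}\mathbf E\Big|\widehat\Psi_n-\Psi(D)-\frac1n\sum_{i=1}^nw_D(X_i)\cdot\varepsilon_i\Big|=o(n^{-1/2}).$$
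*Moreover, $\sqrt n(\widehat\Psi_n-\Psi(D))\Rightarrow\mathcal N(0,V(D))$ and $\widehat V\to V(D)$ in probability.*

2. *If the noise is Gaussian, then*
$$\lim_{n\to\infty}\sqrt n\,\mathcal R_n(\beta)=\sup_{D\in\mathcal D^\beta}\sqrt{2V^*(D)/\pi}.$$
*The limit is attained by $\widehat\Psi_n$ with $B^-=(B^\top\Sigma^{-1}B)^{-1}B^\top\Sigma^{-1}$.*

Part 1 gives asymptotic Wald intervals when $V(D)>0$, without knowledge of $\Sigma$. Its expansion also gives joint normality for finitely many pairs of weights, that is, for a connectivity matrix.

### 3.2. Parametric subclasses of tensors

We first realize perturbations of the slope by rotating the tensor. Let $b^\circ=F(D^\circ)$, with flow $\Phi^\circ$. For small $s\in\mathbf R^m$, let $\mathbf n$ and $\mathbf n'$ be the unit vectors along $(1,b^\circ(x))$ and $(1,b^\circ(x)+s)$. With $\Omega=\mathbf n'\mathbf n^\top-\mathbf n\mathbf n'^\top$, the rotation $O=I+\Omega+\Omega^2/(1+\mathbf n\cdot\mathbf n')$ takes $\mathbf n$ to $\mathbf n'$. By (A2), the tensor $\Lambda(x,s)=O\cdot D^\circ(x)$ satisfies
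$$\Lambda(x,0)=D^\circ(x),\qquad F(\Lambda(x,s))=b^\circ(x)+s.\tag{9}$$
The map $\Lambda$ is smooth. It has a bounded holomorphic extension in $s$ to a complex neighborhood of zero, uniformly in $x$.

Let $\varphi$ denote $\rho_0$ for the field $b^\circ$. Let $e$ be the first coordinate vector of $\mathbf R^m$, and $\partial=\partial/\partial z_1$. By (A4), after relabeling coordinates and possibly changing the sign of $\psi$, we have $\varphi\,\partial\psi\ge c$ on some cube $Q$.

Choose smooth functions $\alpha_l$, $l=1,2,3$, supported in $((l-1)/3,l/3)$ and with integral one. For small scalar functions $g_1,g_2,g_3$, define
$$f(t,z)=-\sum_{l=1}^3\alpha_l(t)g_l(z),\qquad D_f(x)=\Lambda\big(x,f(t,z)\,\partial\Phi^\circ_{0,t}(z)\big)\quad\text{at }x=(t,\Phi^\circ_{0,t}(z)).$$
In the coordinate $z$, the fibers of $D_f$ solve $\dot z=fe$. If $\Theta_g$ is the time-one map of $\dot z=g(z)e$, it follows that
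$$\Psi(D_f)=\int\varphi(z)\,\psi(\Theta_{g_1}\Theta_{g_2}\Theta_{g_3}z)\,dz.\tag{10}$$

Divide $Q$ into cubes $Q_j$ of side $h$ and center $c_j$. For any function $p$, write $p_j(z)=p((z-c_j)/h)$. Fix a nonzero smooth $p$ supported in $[-1/8,1/8]^m$ with $\int p=0$. Fix also a smooth $\zeta$ supported in $(-1/2,1/2)^m$ and equal to one on $[-3/8,3/8]^m$.

For $1<\beta<2$ and parameters $|\theta_j|\le\tau:=\epsilon h^\beta$, we use two families:
$$\begin{array}{llll}
\text{(I)}&g_1=\sum_j\theta_jp_j,&g_2=0,&g_3=\sum_j\theta_j(\partial p)_j;\\[1mm]
\text{(II)}&g_1=a\sin(\omega z_1)\sum_jp_j,&g_2=\sum_j\theta_j\zeta_j,&g_3=a\cos(\omega z_1)\sum_jp_j.
\end{array}$$
In (II), $\omega\ge1/h$ and $a=\epsilon\omega^{-\beta}$. In both cases $\|f\|_{C^\beta}\le C\epsilon$, and hence $\|D_f-D^\circ\|_{C^\beta}\le C\epsilon$. Both families therefore lie in $\mathcal D^\beta$ for a small fixed $\epsilon>0$.

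### 3.3. A stability lemma and ideas of the proofs

Two successive oscillations of frequency $\omega$ and amplitude $\omega^{-\beta}$ can move a bundle sideways by $\omega^{1-2\beta}$, although each has mean zero. This drift can be hidden in two ways. In family (I) the oscillations are too weak to detect, which happens at $\omega\asymp n^{2/(4\beta+m)}$.

In family (II) both oscillations are known exactly. The sign of the drift then depends on how far the fibers shift between them. That shift is uncertain at the scale $n^{-\beta/(2\beta+m)}$, which for $\beta=2$ is the single-curve rate of [1]. These two mechanisms explain the last two terms of (4).

For the upper bound, we condition on the pilot and arrive at the following setting.

**(P)** We have $1<\beta<2$. The fields $b,\widehat b$ are nonrandom, with $C^\beta(G)$ norms at most $C_0$. The $X_i$ form a Poisson process of intensity $n'$ on $G$, with conditionally independent marks satisfying $\mathbf E(Z_i\mid X_i)=(b-\widehat b)(X_i)$ and $\mathbf E(|Z_i|^2\mid X_i)\le C_0$. The functions $u,\rho$ correspond to $b$.

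Under (P), $\widetilde\mu(dt)=\mu(dt)-b_t\,dt$ is a martingale measure. Since (7) is linear, $\mathbf EU$ solves exactly the equation with generator $-A(b_t)$, so the noise creates no bias at any order. The cutoff $\nu_L$ keeps both the amplification of noise and the omitted part of the transport bounded. This leads to the central estimate.

**Lemma 1.** *Under (P), the error $W_t=U_t-Su_t$ satisfies, for every nonrandom $g\in L^2(\mathbf T^m)$,*
$$\mathbf E\langle g,W_t\rangle^2\le C\lambda^{-2\beta}\|g\|^2,\qquad \mathbf E\|W_t\|^2\le C\big(\lambda^{-2\beta}+\lambda^m/n\big).$$

Step 4 then improves the error from $\lambda^{-\beta}$ to $\lambda^{1-2\beta}$, apart from the linear noise term and terms involving the pilot.

## 4. Comparison of imaging protocols

Let $d=3$ and $\Sigma=\sigma^2(x)I_N$. Each row of $B$ consists of the monomials of degree $M$ in one gradient direction, with fixed coefficients. Ordinary least squares is now the efficient choice in Step 1. Put
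$$\mathcal M=B^\top B/N,\qquad \mathcal H(D)=\int_G\sigma^2w_Dw_D^\top.$$
The matrix $\mathcal H(D)$ does not involve the directions, and $NV^*(D)=\operatorname{tr}(\mathcal M^{-1}\mathcal H(D))$. Theorem 3 gives the following.

**Corollary 2.** *In this setting, assume (A1)–(A3), Gaussian noise and $\beta>3/2$. For each fixed protocol,*
$$\lim_{n\to\infty}nN\,\mathcal R_n(\beta)^2=\frac2\pi\sup_{D\in\mathcal D^\beta}\operatorname{tr}\big(\mathcal M^{-1}\mathcal H(D)\big).$$

For a given total number $nN$ of measurements and a given noise level, the directions thus matter asymptotically only through their moments of degree $2M$. Choosing them is a convex design problem of the classical kind [17].

For example, averaging $\mathcal M$ over all rotations of a direction set gives the moment matrix of the uniform distribution on the sphere. A spherical $2M$-design has exactly this matrix. By convexity of $\mathcal M\mapsto\operatorname{tr}(\mathcal M^{-1}\mathcal H)$, such a design minimizes the rotation average of $NV^*(D)$ for every $D$. Adding further directions cannot improve that average.

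## 5. Proofs

The operator $S_L$ is convolution with $L^mK(L\,\cdot)$, where $K$ is an even Schwartz function with integral one. It is a contraction on $L^2$ and is uniformly bounded on $L^\infty$ and on Hölder spaces. For $1<\beta<2$ and $s\in\{\beta-1,\beta\}$ we use the standard bounds
$$\|g-S_Lg\|_\infty\le CL^{-s}\|g\|_{C^s},\qquad \|\nabla\Delta_Lg\|_\infty\le CL^{1-\beta}\|g\|_{C^\beta},\qquad \|\nabla S_Lg\|\le CL\|g\|.$$

**Lemma 2.** *Let $1<\beta<2$, and let $b,b'$ lie in a fixed ball of $C^\beta(G)$. Then $\|u_t\|_{C^\beta}+\|\rho_t\|_{C^{\beta-1}}\le C$, and*
$$\Psi[b']-\Psi[b]=-\int_G\rho'\,(b'-b)\cdot\nabla u,\tag{11}$$
$$\|\rho'_t-\rho_t\|+\|\nabla u'_t-\nabla u_t\|\le C\|b'-b\|_G^{1-1/\beta}.\tag{12}$$

*Proof.* The variational equation and Gronwall's inequality bound $\nabla\Phi_{s,t}$ in $C^{\beta-1}$, uniformly in $s,t$. This gives the first assertion.

For smooth $g$, put $g_s=g\circ\Phi_{s,t}$. Differentiating $\langle\rho'_s,g_s\rangle$ in $s$ yields
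$$\langle\rho_t-\rho'_t,g\rangle=\int_t^1\langle\rho'_s,(b'_s-b_s)\cdot\nabla g_s\rangle\,ds.$$
Taking $t=0$ and $g=\psi$ proves (11). With $\delta=\|b'-b\|_G$, the right side is at most $C\delta\|\nabla g\|$ in absolute value. Hence $\|S_L(\rho_t-\rho'_t)\|\le CL\delta$.

Integrating $(\partial_t+b\cdot\nabla)(u'-u)=(b-b')\cdot\nabla u'$ along fibers gives $\|u'_t-u_t\|\le C\delta$. Hence also $\|S_L\nabla(u'_t-u_t)\|\le CL\delta$. In both bounds, removing $S_L$ costs at most $CL^{1-\beta}$. Take $L=\delta^{-1/\beta}$. ∎

### 5.1. Lower bounds

Write $g^\sigma(z)=g(z+\sigma e)$.

**Lemma 3.** *Let $g_1,g_3$ be smooth and supported in the cubes $c_j+h[-1/8,1/8]^m$. Suppose that $|\partial^lg_1|+|\partial^lg_3|\le Ca\omega^l$ for $l\le2$, where $a\omega\le1\le\omega$. If $g_2=\sum_j\sigma_j\zeta_j$ with $|\sigma_j|\le h/8$, then*
$$\Psi(D_f)=\int\varphi\,\psi\circ\Theta_{g_2}+\sum_j\int_{Q_j}\varphi\,\partial\psi^{\sigma_j}\big\{g_3+g_1^{\sigma_j}+g_3\,\partial g_1^{\sigma_j}\big\}+O(a^2+a^3\omega^2).$$

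*Proof.* Outside the cubes $c_j+h[-1/4,1/4]^m$, the composition in (10) equals $\Theta_{g_2}$. Each such cube is preserved by $\Theta_{g_3}$, and on it $\Theta_{g_2}$ is translation by $\sigma e$, where $\sigma=\sigma_j$.

For $g=g_1,g_3$, Taylor's formula gives $\Theta_gz=z+(g+\frac12g\,\partial g)(z)e+O(a^3\omega^2)$. On the cube, the composition is therefore
$$z+\sigma e+\Big\{g_3+g_1^\sigma+g_3\,\partial g_1^\sigma+\tfrac14\partial\big(g_3^2+(g_1^\sigma)^2\big)\Big\}e+O(a^3\omega^2).$$
Expand $\psi$ to first order at $z+\sigma e$, with error $O(a^2)$. After integration by parts, the last term in braces contributes $O(a^2)$ in total. ∎

For $k\ge2$, let $\pi^+$ put mass $2^{1-k}\binom kl$ at $\tau(2l-k)/k$ for each even $l\in\{0,\dots,k\}$. Define $\pi^-$ in the same way with odd $l$. Their moments of order less than $k$ agree, because a $k$th difference annihilates polynomials of lower degree. Let $\mathbf P^\pm$ be the law of the data in family (I) or (II) when the $\theta_j$ are i.i.d. with law $\pi^\pm$.

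**Lemma 4.** *Suppose that $nh^m\ge n^c$, $k=O(\log n)$, and $s:=nh^m\tau^2/k\le1/4$. Then, with $C$ independent of $\epsilon$,*
$$\mathrm{TV}(\mathbf P^+,\mathbf P^-)\le Ch^{-m}(Cs)^{k/2}+o(1).$$
*For $k=2$, also $\mathrm{TV}(\mathbf P^+,\mathbf P^-)\le\{\exp(Ch^{-m}s^2)-1\}^{1/2}+o(1)$.*

*Proof.* The parameter $\theta_j$ affects only the tube swept out by $Q_j$ under $\Phi^\circ$. By Chernoff's bound, with probability tending to one every tube contains at most $Cnh^m$ design points. Condition on such a design. Both mixtures are then products over the tubes.

In one tube, let $\mathbf a(\theta)$ be the change in the whitened mean from its value at $\theta=0$. The likelihood ratio is
$$\mathcal L_\theta=\exp(\xi^\top\mathbf a-\mathbf a^\top\mathbf a/2),$$
where $\xi$ is standard normal under $\theta=0$. The function $\mathbf a$ is holomorphic in a fixed disc, and $|\mathbf a(\theta)|^2\le Cnh^m|\theta|^2$ there. For complex $\theta$, a Gaussian integral gives $\mathbf E_0|\mathcal L_\theta|^2=\exp(|\mathbf a(\theta)|^2)$.

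Apply Cauchy's formula on the circle of radius $R=(k/(nh^m))^{1/2}$, which tends to zero. The $l$th Taylor coefficient of $\mathcal L_\theta$ has $L^2$ norm at most $e^{Ck}R^{-l}$. Since $\tau/R=\sqrt s$ and the moments of order less than $k$ agree,
$$\Big\|\int\mathcal L_\theta\,d(\pi^+-\pi^-)\Big\|_{L^2}\le2e^{Ck}\sum_{l\ge k}s^{l/2}\le4(C's)^{k/2}.$$
Summing over the tubes proves the first bound.

For $k=2$ we have $\pi^-=\delta_0$, so the square of the left side is the $\chi^2$ divergence in that tube. The second bound follows because $1+\chi^2$ is multiplicative and $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

**Proof of Theorem 1.** *The parametric bound.* Fix $D\in\mathcal D^\beta$ and a nonzero smooth $g:G\to\mathbf R^J$. The field $D+sg$ belongs to the class for small $s$. This Gaussian submodel is differentiable in quadratic mean, with information $I(g)=\int g^\top B^\top\Sigma^{-1}Bg$. By Lemma 2, the derivative of $\Psi(D+sg)$ at zero is $\int w_D\cdot g$.

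The local asymptotic minimax theorem [19, Theorem 8.11] bounds $\liminf\sqrt n\,\mathcal R_n$ below by the mean absolute value of a centered normal variable with variance $(\int w_D\cdot g)^2/I(g)$. Letting $g\to(B^\top\Sigma^{-1}B)^{-1}w_D$ in $L^2(G)$ gives
$$\liminf_{n\to\infty}\sqrt n\,\mathcal R_n(\beta)\ge\sup_{D\in\mathcal D^\beta}\sqrt{2V^*(D)/\pi}.\tag{13}$$
So far only the Gaussian part of (A4) has been used. By (9), $F'(D^\circ(x))$ is onto, and the second part of (A4) gives $\rho\nabla u\not\equiv0$ at $D^\circ$. Thus $V^*(D^\circ)>0$, which settles the case $\beta\ge(d+3)/4$.

For the other cases we use the usual reduction to testing. Suppose that $\mathrm{TV}(\mathbf P^+,\mathbf P^-)\le1/2$, and that under the two priors $\Psi$ lies on opposite sides of a nonrandom interval of length $2\delta_n$ with probability tending to one. Comparing an estimator with the midpoint then gives $\mathcal R_n\ge(1/4-o(1))\delta_n$.

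*The case $\beta_*\le\beta<(d+3)/4$.* Use family (I) with $k=2$ and $h\asymp n^{-2/(4\beta+m)}$. Then $h^{-m}s^2\le C\epsilon^4$, so Lemma 4 gives $\mathrm{TV}\le1/2$ for small $\epsilon$ and large $n$.

Under $\pi^-$ the field is $D^\circ$. Under $\pi^+$ every $\theta_j$ equals $\pm\tau$. Apply Lemma 3 with $a=\tau$, $\omega=1/h$ and $\sigma_j=0$. The linear terms total $O(\tau h)$, since $p$ and $\partial p$ have integral zero. Hence
$$\Psi(D_f)-\Psi(D^\circ)=\frac{\tau^2}h\sum_j\int\varphi\,\partial\psi\,(\partial p)_j^2+O(\tau h+\tau^2+\tau^3h^{-2}).$$
The main term is at least $c\epsilon^2h^{2\beta-1}$. The error is of smaller order because $1<\beta<2$. This gives $\mathcal R_n\ge cn^{-(4\beta-2)/(4\beta+m)}$.

*The case $1<\beta<\beta_*$.* Use family (II) with
$$k=4\lceil\log n\rceil,\qquad h\asymp(k/n)^{1/(2\beta+m)},\qquad \omega=\frac{\pi k}{2\tau}.$$
Now $s\le C\epsilon^2$, so Lemma 4 gives $\mathrm{TV}\to0$ for small $\epsilon$. Under $\pi^\pm$ we have $\cos(\omega\theta_j)=\pm1$. Both $\omega h$ and $h/\tau$ grow at least as a positive power of $n$.

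Apply Lemma 3 with $\sigma_j=\theta_j$. Its error term is $o(a^2\omega)$. Repeated integration by parts shows that the linear terms total $O(a(\omega h)^{-l})$ for every fixed $l$, which is $o(a^2\omega)$ for large $l$. On $Q_j$,
$$g_3\,\partial g_1^{\theta_j}=\tfrac12a^2\omega\,p_jp_j^{\theta_j}\{\cos(\omega\theta_j)+\cos(2\omega z_1+\omega\theta_j)\}+O(a^2/h).$$
The second cosine is negligible by integration by parts. Since $\tau/h\to0$, under $\pi^\pm$ we obtain
$$\Psi(D_f)=\Xi\pm\tfrac12a^2\omega\sum_j\int\varphi\,\partial\psi\,p_j^2+o(a^2\omega),\qquad \Xi=\int\varphi\,\psi\circ\Theta_{g_2}.\tag{14}$$
The sum in (14) is bounded below by a positive constant.

It remains to control $\Xi$. Up to a constant it equals $\sum_j\Xi_j(\theta_j)$, where $\Xi_j(\theta)=\int_{Q_j}\varphi\,\psi\circ\Theta_{\theta\zeta_j}$. For each fixed $l\ge1$,
$$\Xi_j^{(l)}(\theta)=\int_{Q_j}\varphi\,\big((\zeta_j\partial)^l\psi\big)\circ\Theta_{\theta\zeta_j}=O(h^{m+1-l}).$$
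By Taylor's formula and moment matching, the two prior means of $\Xi$ differ by $O(h(\tau/h)^l)$. This is $o(a^2\omega)$ for large fixed $l$. The case $l=1$ bounds both prior variances by $C\tau^2h^m\le Ck/n$. Finally,
$$a^2\omega\asymp\omega^{1-2\beta}\asymp n^{-\gamma}(\log n)^{-(2\beta-1)(\beta+m)/(2\beta+m)},$$
which dominates $\sqrt{k/n}$ because $\gamma<1/2$. Chebyshev's inequality and (14) give the required separation, of order $a^2\omega$. ∎

### 5.2. Stability of the recursion

In this subsection and the next we work under (P) and write $n$ for $n'$. The choice of $\lambda$ gives $\lambda\nu_\lambda^{-\beta}\le1$. Also $\nu_L^{-\beta}=\nu_\lambda^{-\beta}(L/\lambda)^{2\beta/m}$ and $m\le2$. Hence
$$\lambda^{2\beta+m/2}\le n,\qquad \nu_L^{-\beta}\le L^\beta\lambda^{-1-\beta}\quad(L\le\lambda).\tag{15}$$
For a predictable vector field $h_t$, the isometry for compensated Poisson integrals gives
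$$\mathbf E\Big(\int_0^1\langle h_t,\widetilde\mu(dt)\rangle\Big)^2\le\frac Cn\int_0^1\mathbf E\|h_t\|^2dt.\tag{16}$$
For $q,g\in\mathcal T$, definition (5) gives
$$\langle q,A(f)g\rangle=\Big\langle\sum_LS_{\nu_L}(q\nabla\Delta_Lg),f\Big\rangle.\tag{17}$$

**Lemma 5.** *Put $\mathcal K=\operatorname{div}(bS\rho)-S\operatorname{div}(b\rho)$. Then*
$$\|b\cdot\nabla Su-S(b\cdot\nabla u)\|_\infty\le C\lambda^{-\beta},\qquad \|\mathcal K\|_\infty\le C\lambda^{1-\beta}.$$

*Proof.* Fix $t$, and let $K_S$ be the kernel of $S$ on $\mathbf R^m$. At $y$, the first expression equals
$$\int K_S(y-z)(b(y)-b(z))\cdot(\nabla u(z)-\nabla u(y))\,dz+(b-Sb)(y)\cdot\nabla u(y).$$
The second equals
$$\int\big\{\nabla K_S(y-z)\cdot(b(y)-b(z))+K_S(y-z)\operatorname{div}b(y)\big\}(\rho(z)-\rho(y))\,dz+\rho(y)(I-S)\operatorname{div}b(y).$$
Now use Lemma 2 together with $\int|z|^s|K_S|\le C\lambda^{-s}$ and $\int|z|^s|\nabla K_S|\le C\lambda^{1-s}$. ∎

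**Lemma 6.** *For every unit vector $e\in\mathbf R^m$ and every $g\in\mathcal T$,*
$$\int\|A(e\delta_y)g\|^2dy+\int\|A(e\delta_y)^*g\|^2dy\le Cn\|g\|^2.$$

*Proof.* In the Fourier basis, the $(k',k)$ entry of $A(e\delta_y)$ is $2\pi i(e\cdot k)\,\chi(k',k)\exp(-2\pi i(k'-k)\cdot y)$, where
$$\chi(k',k)=\sum_L\kappa(|k'-k|/\nu_L)\{\kappa(|k|/L)-\kappa(2|k|/L)\}\in[0,1].$$
A nonzero summand requires $|k|<2L$ and $|k'-k|<2\nu_L$. It therefore requires
$$|k'-k|^m|k|^2\le16n.\tag{18}$$
Integration over $y$ removes all cross terms from both squared norms. So it suffices to bound by $Cn$ the sum of $|k|^2$ over the pairs satisfying (18), with either index fixed and $|k|,|k'|\le\lambda$.

For fixed $k\ne0$ there are at most $C(1+n/|k|^2)$ values of $k'$. The bound follows because $\lambda^2\le n$.

For fixed $k'$, the indices with $|k|^{m+2}\le64n$ contribute at most $Cn$. For any other index, (18) gives $|k'-k|\le|k|/2$, so $|k|\asymp|k'|$. There are at most $C(1+n/|k'|^2)$ such indices, and they also contribute at most $Cn$. ∎

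**Proof of Lemma 1.** On $\mathcal T$, the omitted part of the transport is
$$\mathcal E_tg=\Pi(b_t\cdot\nabla g)-A(b_t)g=\Pi\sum_L(b_t-S_{\nu_L}b_t)\cdot\nabla\Delta_Lg.$$
By (15),
$$\|\mathcal E_t\|_{\rm op}\le C\sum_LL\nu_L^{-\beta}\le C,\qquad \|\mathcal E_tSu_t\|\le C\sum_LL^{1-\beta}\nu_L^{-\beta}\le C\lambda^{-\beta}.$$
Since $\langle g,b_t\cdot\nabla g\rangle=-\frac12\langle\operatorname{div}b_t,g^2\rangle$, we get $|\langle g,A(b_t)g\rangle|\le C\|g\|^2$. The propagator $\mathsf P_{t,s}$ of $\dot g=-A(b_t)g$ thus has norm at most $C$. By Lemma 5, the residual
$$R_t=\partial_tSu_t+A(b_t)Su_t=\Pi\{b_t\cdot\nabla Su_t-S(b_t\cdot\nabla u_t)\}-\mathcal E_tSu_t$$
satisfies $\|R_t\|\le C\lambda^{-\beta}$. Variation of constants gives
$$-W_t=\int_0^t\mathsf P_{t,s}R_s\,ds+\int_0^t\mathsf P_{t,s}A(\widetilde\mu(ds))Su_s+\int_0^t\mathsf P_{t,s}A(\widetilde\mu(ds))W_{s-}.\tag{19}$$
For fixed $n$, second moments are bounded in $t$, because (7) is a finite-dimensional linear equation with square integrable Poisson jumps.

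Let $\mathsf v(t)$ be the supremum of $\mathbf E\langle g,W_t\rangle^2$ over unit vectors $g\in\mathcal T$. Pair (19) with such a $g$, and put $g_s=\mathsf P_{t,s}^*g$, which is nonrandom. The first term is $O(\lambda^{-\beta})$. By (16) and (17), the second has second moment at most $C/n$, since
$$\Big\|\sum_LS_{\nu_L}(g_s\nabla\Delta_LSu_s)\Big\|\le C\|g_s\|\sum_LL^{1-\beta}\le C.$$
Let $e_1,\dots,e_m$ be the coordinate vectors. By (16) and the adjoint bound in Lemma 6, the third term has second moment at most
$$\frac Cn\sum_{j=1}^m\int_0^t\!\!\int\mathbf E\langle A(e_j\delta_y)^*g_s,W_s\rangle^2dy\,ds\le C\int_0^t\mathsf v(s)\,ds.$$
As $1/n\le\lambda^{-2\beta}$, Gronwall's inequality gives $\mathsf v(t)\le C\lambda^{-2\beta}$. This is the first assertion, since $W_t\in\mathcal T$.

For the second assertion, take squared norms in (19). Summing over an orthonormal basis of $\mathcal T$ bounds the contribution of the second term by $C\lambda^m/n$. By (16) and the first bound in Lemma 6, the third term contributes at most $C\int_0^t\mathbf E\|W_s\|^2ds$. Apply Gronwall's inequality again. ∎

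### 5.3. Expansion of the estimator

**Proposition 1.** *Assume (P) and put $\eta=\sup_t\|\widehat\rho_t-\rho_t\|$. The statistic (8) satisfies*
$$T-\Psi[b]=-\int_0^1\langle\rho_t\nabla u_t,\widetilde\mu(dt)\rangle+\mathrm{Rem},$$
$$(\mathbf E\,\mathrm{Rem}^2)^{1/2}\le C\big\{\lambda^{1-2\beta}+\eta\,n^{-1/2}+\eta\,n^{-(2\beta-1)/(m+2)}\big\}.$$

*Proof.* Expression (8) is linear in $r$. Write $r=S\rho+q$. Then $q_t\in\mathcal T$, $q_1=0$, $\|q_t\|\le\eta$ and $\|q_t\|_{C^{\beta-1}}\le C$.

Since $\partial_tS\rho+\operatorname{div}(bS\rho)=\mathcal K$, the contribution of $S\rho$ to $T$ is
$$\langle S\rho_0,S\psi\rangle+\int\langle\mathcal K_t,U_t\rangle\,dt-\int\langle S\rho_t\nabla U_{t-},\widetilde\mu(dt)\rangle.$$
For the same reason, $\langle S\phi,u_1\rangle=\langle S\rho_0,\psi\rangle+\int\langle\mathcal K_t,u_t\rangle\,dt$. The product rule for $\langle q_t,U_t\rangle$ shows that the contribution of $q$ is
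$$\int\langle q_t,A(\mu(dt))U_{t-}\rangle-\int\langle q_t\nabla U_{t-},\mu(dt)\rangle.$$
Substitute $\mu(dt)=b_t\,dt+\widetilde\mu(dt)$, use (17), and subtract $\Psi[b]=\langle\phi,u_1\rangle$. We obtain the exact identity
$$\begin{aligned}\mathrm{Rem}={}&\langle S\phi-\phi,u_1\rangle+\langle S\rho_0,S\psi-\psi\rangle+\int\langle\mathcal K_t,U_t-u_t\rangle\,dt\\&-\int\langle h_t,\widetilde\mu(dt)\rangle-\int\langle q_t,\mathcal E_tU_t\rangle\,dt,\end{aligned}$$
where
$$h_t=r_t\nabla U_{t-}-\rho_t\nabla u_t-\sum_LS_{\nu_L}(q_t\nabla\Delta_LU_{t-}).$$
We bound the five terms in root mean square.

The first two are $O(\lambda^{-3})$ because $\phi$ and $\psi$ are smooth. In the third, write $U-u=W+(Su-u)$. Lemmas 1 and 5 bound it by $C\lambda^{1-\beta}\lambda^{-\beta}$.

For the fourth, substitute $U=Su+W$. The functions $r$, $q$ and $\nabla u$ are bounded, $\|r_t-\rho_t\|\le\eta+C\lambda^{1-\beta}$, and $\sum_L\|\nabla\Delta_LSu_t\|_\infty\le C$. Hence
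$$\|h_t\|\le C(\eta+\lambda^{1-\beta}+\lambda\|W_{t-}\|).$$
By (16), Lemma 1 and (15), the second moment of the fourth term is at most
$$\frac Cn\Big(\eta^2+\lambda^{2-2\beta}+\frac{\lambda^{m+2}}n\Big)\le C\Big(\frac{\eta^2}n+\lambda^{2-4\beta}\Big).$$

For the fifth, fix $t$ and put $f_L=b-S_{\nu_L}b$. Let $a_L$ be the orthogonal projection of $qf_L$ onto the frequencies $|k|>L/2$. Then $\langle q,\mathcal EU\rangle=\sum_L\langle a_L,\nabla\Delta_LU\rangle$. The product $(S_{L/8}q)(S_{L/8}f_L)$ has no frequencies above $L/2$. Therefore
$$\begin{aligned}\|a_L\|&\le\|(I-S_{L/8})q\|\,\|S_{L/8}f_L\|_\infty+\|q\|\,\|(I-S_{L/8})f_L\|_\infty\\&\le CL^{1-\beta}\nu_L^{-\beta}+C\eta\max(L,\nu_L)^{-\beta}.\end{aligned}$$
The field $a_L$ is nonrandom. Writing $U=Su+W$ and applying Lemma 1 to $\operatorname{div}\Delta_La_L$, we bound the root mean square of $\langle a_L,\nabla\Delta_LU\rangle$ by
$$C(L^{1-\beta}+L\lambda^{-\beta})\|a_L\|\le CL^{1-\beta}\|a_L\|.$$

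Two sums remain. By (15) and $\beta<2$,
$$\sum_LL^{2-2\beta}\nu_L^{-\beta}\le\lambda^{-1-\beta}\sum_LL^{2-\beta}\le C\lambda^{1-2\beta}.$$
The terms $L^{1-\beta}\max(L,\nu_L)^{-\beta}$ increase geometrically up to $L=n^{1/(m+2)}$, where $\nu_L=L$, and decrease geometrically afterwards. Their sum is at most $Cn^{-(2\beta-1)/(m+2)}$. ∎

### 5.4. Upper bounds and efficiency

**Proof of Theorem 2.** It suffices to treat $T$. The event $N'>n/2$ is independent of the data and has probability at most $\exp(-cn^{1/3})$. On it the error is bounded. We may therefore analyze (8) as if the second half of the sample were infinite.

Conditionally on $\widehat D$, setting (P) holds with $b$ replaced by
$$b^*=F(\widehat D)+F'(\widehat D)(D-\widehat D).$$
This field is bounded in $C^\beta$, and
$$|b^*-\widehat b|\le C|\widehat D-D|,\qquad |b^*-F(D)|\le C|\widehat D-D|^2.$$
By (6), (11) and (12),
$$\mathbf E|\Psi[b^*]-\Psi(D)|\le Cn^{-2\beta/(2\beta+d)},\qquad \mathbf E\eta\le Cn^{-(\beta-1)/(2\beta+d)}.\tag{20}$$
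The leading term in Proposition 1 is $O(n^{-1/2})$ by (16), and $\lambda^{1-2\beta}\le Cn^{-\gamma}$. It remains to check that
$$\frac{2\beta}{2\beta+d}\ge\gamma,\qquad \frac{2\beta-1}{m+2}+\frac{\beta-1}{2\beta+d}\ge\gamma.$$

The first inequality is clear if $\beta\ge d/2$. Otherwise $d=3$ and $\beta<3/2$, and then $2\beta/(2\beta+3)\ge(2\beta-1)/(2\beta+1)\ge\gamma$.

The second is clear if $\beta\ge(d+3)/4$. For smaller $\beta$, the last term of (4) exceeds $(2\beta-1)/(m+2)$ by
$$\frac{m(2\beta-1)(\beta-1)}{(m+2)(2\beta+m)}.$$
This is at most $(\beta-1)/(2\beta+d)$ when $m=1$ and $4\beta^2-4\beta\le5$, or when $m=2$ and $4\beta^2\le7$. These conditions cover $m=1$, and $m=2$ with $\beta\le1.3$. For $m=2$ and $1.3\le\beta\le1.5$, the middle term of (4) exceeds $(2\beta-1)/4$ by
$$\frac{(2\beta-1)(3-2\beta)}{4(2\beta+1)}\le\frac{0.64}{14.4}<\frac1{20}\le\frac{\beta-1}{2\beta+3}.\qquad∎$$

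**Proof of Theorem 3.** For $\beta>(d+3)/4$, each of the exponents $(2\beta-1)\ell$, $(2\beta-1)/(m+2)$ and $2\beta/(2\beta+d)$ exceeds $1/2$. By Proposition 1 and (20), $T-\Psi(D)$ therefore equals the compensated Poisson sum of the terms
$$-(\rho^*\nabla u^*)(X_i)\cdot Z_i/n',$$
up to $o(n^{-1/2})$ in mean, uniformly in $D$. Here $\rho^*,u^*$ correspond to $b^*$.

By (6) and (12), uniformly in $D$,
$$\mathbf E\big\{(\rho^*\nabla u^*)(X_i)\cdot Z_i+w_D(X_i)\cdot\varepsilon_i\big\}^2\to0.$$
The Poisson isometry thus allows us to replace the summands by $w_D(X_i)\cdot\varepsilon_i/n'$, whose compensator is zero. Replacing both $N'$ and $n'$ by $n/2$ costs $O(n^{-2/3})$ in root mean square. Averaging the two halves proves the expansion, and asymptotic normality follows.

Similarly, (6) and (12) show that $\widehat w(X_i)\cdot(\widetilde D_i-\widehat D(X_i))-w_D(X_i)\cdot\varepsilon_i$ tends to zero in mean square for $i>n/2$. The law of large numbers then gives $\widehat V\to V(D)$.

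Finally, $|w_D(X_i)\cdot\varepsilon_i|\le C|\xi_i|$, so Lindeberg's condition holds along every sequence of fields in $\mathcal D^\beta$. The normalized sums have bounded second moments and are thus uniformly integrable. Consequently
$$\sqrt n\,\mathbf E|\widehat\Psi_n-\Psi(D)|-\sqrt{2V(D)/\pi}\to0$$
uniformly in $D$. For the weighted left inverse we have $V=V^*$, and (13) is the matching lower bound. ∎

## 6. Remarks and conclusion

Under our assumptions, connectivity admits efficient inference at the parametric rate in the $C^2$ setting of [1]. For rough fields the accuracy of a single curve returns as the limiting factor, since the third rate in (4) is $n^{-\beta/(2\beta+m)}$ raised to the power $2\beta-1$.

Theorem 2 and part 1 of Theorem 3 use only second moments of the noise and the smoothness of $F$. They therefore also apply to a directly observed vector field that crosses the slab, as in the model of [11].

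We have not determined the logarithmic factor for $\beta<\beta_*$. Below the parametric threshold the estimator uses the value of $\beta$, while above it any known lower bound exceeding $(d+3)/4$ suffices. The results are asymptotic and have not been tested numerically. They do not cover indicator weights, fixed voxel grids, fibers that turn back within the slab, or points where the direction map degenerates. They concern the connectivity defined by the tensor field, whose agreement with anatomy is a separate question [14].
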